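# HOW MUCH SHOULD SELECTION COST? SHARP CEILINGS ON SCORING IN RLVR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scoring prompts can improve each update in reinforcement learning with verifiable rewards (RLVR), but it uses compute that could have bought more updates. We ask how large a share of a fixed budget scoring can ever deserve. For Gaussian scores, with progress measured by cumulative latent score, there are ceilings that do not depend on pool size, correlations or noise level. Up to rounding, the optimal share is at most **1/3** when scores are static, **1/2** when they are redrawn at every update, and **2/3** under arbitrary stationary drift. The constants are sharp and cover all adaptive selectors, including those that cache, refresh or switch. The proof runs any selector at $\lambda$ times its scoring cost while keeping exactly $\sqrt\lambda$ of its gain. We also determine the value of optimal adaptive scoring in large pools for an arbitrary score distribution, up to an explicit third-moment error. This extends the ceilings beyond Gaussian scores when measurements are noisy enough. With rare useful prompts and precise measurements, no ceiling below one holds.

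## 1 INTRODUCTION

Gradient-based prompt selection for RLVR spends rollouts on deciding where to spend other rollouts (Yang et al., 2026). Anonymous (2027), called the *switching study* below, compares three ways of paying for that decision: scoring once and caching, scoring before every update, and switching from the second to the first. In its fixed-budget experiment, on-policy scoring takes 82.6–87.5% of the allocation and finishes below uniform sampling on average, despite mean gains at matched updates.

Could a better selector justify such a share? The study's Proposition 1 gives the gain from one round of top-$k$ selection among independent Gaussian scores as $\sqrt\rho$ times the oracle gain, where $\rho$ is score reliability. A selector can do much more than one round. It can drop weak candidates early, exploit correlations among prompts, and use its observations to decide when to refresh or stop. The best such procedure has no known closed form. We nevertheless find the largest budget share that it can require.

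**From score gains to scoring budgets.** Every adaptive selector can be *diluted* to $\lambda$ times its cost and $\sqrt\lambda$ times its gain (Theorem 1). Spending the savings on more updates gives the ceilings 1/3, 1/2 and 2/3, according to how long scores remain valid (Theorem 2).

**Dependence on the score distribution.** For any score law with variance $\sigma^2$, spending precision $c$ per selected prompt yields an optimal large-pool gain of $\sigma^2\sqrt c$. The error is at most $2c$ times the third absolute central moment (Theorem 3). This formula shows that each ceiling is sharp.

The paper contributes (i) an exact cost reduction for arbitrary adaptive selectors; (ii) three sharp ceilings on the scoring share; and (iii) a distribution-free value formula, with counterexamples that limit further extension.

**Related approaches.** Yin and Rush (2025) fit cost–performance curves for particular selectors, and Luo et al. (2026) review the fixed-budget evidence. The closest theorem is Colton's (1963): under a normal prior, a one-stage comparison of two treatments should use at most one third of the patients. The same bound follows from Feit and Berman (2019, Equation 10). The constant 1/3 is thus known for two options without adaptivity. Sequential formulations lead to free-boundary problems (Jobjörnsson and Christensen, 2017; Chick et al., 2026). Azevedo et al. (2020) identify tail index three as critical for small one-stage experiments. We know of no earlier ceiling for adaptive selection among many correlated or drifting options, and no earlier form of Theorem 3.

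The tools are classical. Dilution uses the Gaussian rotation behind Mehler's formula. Lemma 7 is a relative of the sequential Cramér–Rao inequality (Wolfowitz, 1947). The screening rule in Appendix B.3 is Page's (1954) cumulative-sum rule, which Lai et al. (2011) applied to search among sequences.

## 2 Setting and Budget Objectives

**Scores and selections.** At update $t$ there is a hidden state $X_t\in\mathbb R^d$. The process $(X_t)$ is stationary, with known law and mean $\bar x$. A selection is an element $a$ of a finite set $\mathcal A\subset\mathbb R^d$, and its score is $\langle a,X_t\rangle$. We assume that no selection is harmful on prior information alone:

$$\mu:=\min_{a\in\mathcal A}\langle a,\bar x\rangle\ge0 .$$

In the basic example, $X_t$ lists the latent scores of $n$ prompts and $a=k^{-1}\mathbf 1_S$ averages a subset of size $k$. The state may instead stack prompt gradients, with $a$ averaging their inner products with a fixed validation direction. Scores are *static* if $X_t=X_1$ for all $t$, and *fresh* if the $X_t$ are independent. They are *Gaussian* if $(X_t)$ is a Gaussian process, with any covariance across prompts and updates.

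**Measurements.** A measurement chooses a matrix $H$ from a fixed menu and a cost $h>0$. It returns

$$y=HX_t+h^{-1/2}\varepsilon, \tag{1}$$

where $\varepsilon$ is an independent standard normal vector. Thus $K$ responses cost $K$ times as much as one and divide the noise variance by $K$. This is the averaging model in Appendix A.2 of the switching study.

**Adaptive plans.** A *plan* has a fixed number $T$ of updates. Before update $t$ it makes finitely many measurements and selects $a_t$. Each choice may depend on all earlier observations and on private randomness. Caching, refreshing, cosine ranking and signal-triggered switching are therefore all allowed. Training itself returns no observations. The plan's *progress* and *gain* are

$$W=\mathbb E\sum_{t=1}^T\langle a_t,X_t\rangle,\qquad G=\mathbb E\sum_{t=1}^T\langle a_t,X_t-\bar x\rangle .$$

**Fixed total budget.** One update costs one unit. Let $W^*(T,C)$ be the supremum of $W$ over plans with $T$ updates and expected scoring cost at most $C$. A *split* of a budget $B\ge1$ is a pair $(T,C)$ with integer $T\ge1$, $C\ge0$ and $T+C=B$. Its *scoring share* is $C/B$. A split is *optimal* if it attains

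$$F(B)=\max_{1\le T\le B}W^*(T,B-T).$$

We exclude the degenerate case $F(B)=0$. If reward is an increasing function of progress, this is the fixed-budget objective in Equation (3) of the switching study, optimized over selectors.

## 3 Diluting Data-Selection Strategies

Giving an adaptive selector fewer responses changes its later decisions, which makes its gain hard to track. Dilution keeps the distribution of everything it sees unchanged.

**Dilution procedure.** Fix a plan and $\lambda\in(0,1]$. Simulate an independent copy $(\xi_t)$ of $(X_t-\bar x)$. Whenever the plan requests $(H,h)$, buy the cheaper measurement $(H,\lambda h)$, obtain $y$, and report

$$y'=H\bar x+\sqrt\lambda\,(y-H\bar x)+\sqrt{1-\lambda}\,H\xi_t . \tag{2}$$

Train on whatever the plan selects.

**Theorem 1 (Dilution).** *For Gaussian scores, the diluted plan has the same distribution of selections as the original. Its scoring cost is distributed as $\lambda$ times the original cost, and its gain is exactly $\sqrt\lambda\,G$. Consequently,*

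$$W^*(T,\lambda C)\ \ge\ (1-\sqrt\lambda)\,\mu T+\sqrt\lambda\,W^*(T,C)\ \ge\ \sqrt\lambda\,W^*(T,C). \tag{3}$$

Appendix A.1 gives the proof.

**Quarter the responses and double the updates.** Take $\lambda=1/4$ and run the diluted plan twice. Progress does not decrease, while total cost changes from $T+C$ to $2T+C/2$. This is a saving whenever scoring takes more than two thirds of the total. No fractional responses are needed if the original plan requests them in multiples of four.

## 4 Cohort Design

The following model supplies both the extremal examples and the non-Gaussian results.

**Scores with a lifetime.** At every integer time, a cohort of $n\ge k$ prompts arrives with independent scores drawn from a law $Q$. Each prompt keeps its score for $L$ updates and then leaves. Listing prompts by age makes the state stationary. The case $L=1$ gives fresh scores. We write $L=\infty$ for a single permanent cohort, which gives static scores.

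Each update averages $k$ distinct available prompts. A measurement of cost $h$ returns one available prompt's score plus normal noise of variance $1/(\nu h)$. We call $\nu h$ its *precision*.

**Moments and large pools.** For $\theta\sim Q$, assume

$$\mathbb E\theta=\mu\ge0,\qquad \operatorname{Var}\theta=\sigma^2>0,\qquad m_3=\mathbb E|\theta-\mu|^3<\infty .$$

Extra prompts can be ignored, so $W^*$ is nondecreasing in $n$. Its limit is $W^*_\infty$. For $T=k=1$, let $V(c)=W^*_\infty(1,c/\nu)-\mu$ be the best gain at expected precision $c$. Writing $T=jL+r$ with $0\le r<L$, define

$$\psi_L(T)=jL^2+r^2,\qquad \psi_\infty(T)=T^2 .$$

## 5 RESULTS

### 5.1 Drift-Dependent Ceilings

**Theorem 2 (Scoring ceilings).** *For Gaussian scores, every optimal split satisfies the following bounds.*

1. *If scores are static, $C\le(B+2)/3$.*
2. *If scores are fresh, $C\le(B+1)/2$.*
3. *In every stationary model, $C\le2B/3$.*
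4. *In a fixed stationary model, $F(B)/B$ converges to a limit $R$ as $B\to\infty$, and*
$$\limsup_{B\to\infty}\frac CB\le\frac{R-\mu}{2R-\mu}\le\frac12 .$$

Appendix A.2 gives the proof.

**Small speedups justify only small shares.** When all selections have prior mean $\mu>0$, the ratio $R/\mu$ is the best long-run speedup over uniform sampling. If that speedup is 10%, part 4 limits scoring to one twelfth of the budget.

### 5.2 The Value of Adaptive Scoring

**Theorem 3 (Distribution-free scoring value).** *In the cohort model, put $z=\nu C/k$ and $\ell=\min(L,T)$. For every $Q,k,L,T$ and $C$,*

$$-m_3\ell z\ \le\ W^*_\infty(T,C)-\mu T-\sigma^2\sqrt{z\,\psi_L(T)}\ \le\ 2m_3\ell z . \tag{4}$$

*In particular, $\sigma^2\sqrt c-m_3c\le V(c)\le\sigma^2\sqrt c+2m_3c$ for all $c\ge0$.*

Appendices B.1–B.3 give the proof.

**One-round ranking is expensive at low reliability.** Suppose $n$ Gaussian candidates each receive precision $p$, so that $c=np/k$ and $\rho\le\sigma^2p$. Top-$k$ selection gains $\sqrt\rho\,\sigma c_{k,n}$, where $c_{k,n}$ is the expected mean of the $k$ largest of $n$ standard normals. At the switching study's ratio $k/n=0.1$, we have $c_{k,n}\le1.755$, so the gain is at most $0.555\,\sigma^2\sqrt c$. As $c\to0$, sequential screening of a large pool attains the same gain with less than one third of the precision.

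### 5.3 Sharpness and Distribution Controls

**Corollary 4 (Noisy scoring).** *Fix $Q,k,L$ and $B$. For every sufficiently small $\nu$, and then all sufficiently large $n$, the applicable bounds in parts 1–3 of Theorem 2 hold in the cohort model. If $\mu=0$, the optimal split is unique in each case below, where $m$ is any positive integer.*

| Scores | Lifetime $L$ | Budget $B$ | Optimal scoring share |
|---|---|---|---|
| Static | $\infty$ | $3m$ | $1/3$ |
| Fresh | $1$ | $2m$ | $1/2$ |
| Expiring | $m$ | $3m-1$ | $(2m-1)/(3m-1)$ |

Taking $Q$ Gaussian and $m$ large shows that none of the three constants can be lowered. In the last row, the budget is just too small for a second cohort to be worthwhile.

**Some restriction on scores or noise is necessary.**

**Proposition 5 (Skewed and rare scores).**

*(a) If $\mu=0$, then $V(c)\ge\sigma^2\sqrt c+\frac13\mathbb E[\theta^3]\,c-o(c)$ as $c\to0$. Hence the error in (4) has the best possible order, and (3) fails in large pools whenever $\mathbb E\theta^3>0$.*

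*(b) For every $s<1$, there is a cohort model with fresh scores in $\{0,1\}$ in which, for all large $B$, every optimal split has scoring share above $s$.*

Appendices B.4 and B.5 give the proofs.

### 5.4 Reported Selection Costs

**The reported fixed-budget share exceeds all three ceilings.** Suppose the Gaussian model applies and the switching study's scoring time is proportional to the number of scoring responses. At a share $s\ge0.826$, doubling the updates and diluting to stay within budget multiplies progress by at least

$$\sqrt{2(2s-1)/s}>1.25 .$$

The change still pays if the second half of the longer run makes only 60% of the progress of the first. Alternatively, cutting eight scoring responses to two and doubling the updates preserves progress at about 69–76% of the budget. These figures are predictions of the model.

The study's online On-policy and Switch runs spend about 25% and 12% on scoring (its Table 11). Both lie below every ceiling.

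## 6 Discussion and Limitations

The ceilings can be checked from a run's cost records, without estimating reliability. A share above two thirds means that the budget could be better divided or that one of the assumptions fails. Proposition 5 identifies one relevant failure: useful prompts may be rare and cheap to recognize.

**Limitations.** Cumulative latent score is a first-order measure of learning that omits training-gradient noise and optimizer effects. Stationarity excludes systematic changes caused by training, and the number of updates is chosen in advance. Equation (1) only approximates binary rewards and small leave-one-out groups. Per-update overhead belongs in the update cost, and one-time setup is not modeled. The 2/3 example uses pool turnover. We do not determine the finite-budget ceiling for autoregressive drift on a fixed pool, or the ceilings for log-concave scores at intermediate noise.

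## 7 Conclusion

For Gaussian scores, cutting the scoring budget by a factor reduces the best attainable gain by at most the square root of that factor, however adaptive the selector. This limits scoring to one third, one half or two thirds of the total, according to how scores change. In large pools with sufficiently noisy measurements, the same constants govern every score law with a finite third moment and nonnegative mean.

## AI USE STATEMENT

An AI system produced this paper and its proofs. No experiments were run. All measured quantities come from Anonymous (2027).

## A Proofs for Gaussian Scores

### A.1 Dilution

Let $Z=(X_t-\bar x)_{t\le T}$, and define

$$Z'=\sqrt\lambda\,Z+\sqrt{1-\lambda}\,\xi,\qquad Z''=\sqrt{1-\lambda}\,Z-\sqrt\lambda\,\xi .$$

These vectors are jointly Gaussian and uncorrelated, and each has the law of $Z$. They are therefore independent of each other, as well as of the measurement noises and private randomness. Substituting (1) into (2) gives

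$$y'=H(\bar x+Z'_t)+h^{-1/2}\varepsilon .$$

The original plan is thus running on the state $\bar x+Z'$. Its requests and selections have their original law, and each request is paid at $\lambda$ times its cost.

The selections are functions of $Z'$, the noises and the private randomness, so they are independent of $Z''$. Since $Z=\sqrt\lambda Z'+\sqrt{1-\lambda}Z''$ and $\mathbb EZ''=0$,

$$\mathbb E\sum_t\langle a_t,Z_t\rangle=\sqrt\lambda\;\mathbb E\sum_t\langle a_t,Z'_t\rangle=\sqrt\lambda\,G .$$

The prior term $U=\mathbb E\sum_t\langle a_t,\bar x\rangle\ge\mu T$ is unchanged. Diluted progress is $U+\sqrt\lambda G=(1-\sqrt\lambda)U+\sqrt\lambda W$. Taking suprema proves (3) and Theorem 1. □

### A.2 Longer Plans and Budget Splits

**Lemma 6 (Changing the number of updates).** *The following hold without Gaussianity, for positive integers $j,T,T'$.*

- *For stationary scores, $W^*(jT,jC)\ge jW^*(T,C)$.*
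- *For static scores, $W^*(T',C)\ge(T'/T)\,W^*(T,C)$.*
- *For fresh scores, $W^*(T',CT'/T)\ge(T'/T)\,W^*(T,C)$.*

*Proof.* Take a $T$-update plan with progress $W$ and expected cost at most $C$. For the first claim, run it $j$ times, discarding its memory between runs.

For the second, make all its measurements before the first update. Draw $J$ uniformly from $\{1,\dots,T\}$ and select $a_J$ at every update. Each update has progress $W/T$.

For the third, draw a new $J$ at each update. Run the plan's first $J-1$ updates on simulated states and observations, at no cost, and its $J$th update on the real state. By independence, this has the law of the original $J$th update. Its progress is $W/T$ and its expected cost is at most $C/T$. □

**Finite budgets.** Suppose a split violates part 1, 2 or 3 of Theorem 2. Apply (3) with the value of $\lambda$ below, and then Lemma 6. The new split has the same budget, and its value is at least $\gamma W^*(T,C)$.

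| Scores | Violation | $\lambda$ | New split | $\gamma^2$ |
|---|---|---|---|---|
| Static | $C>T/2+1$ | $1-\frac1C$ | $(T+1,C-1)$ | $\frac{(T+1)^2}{T^2}\left(1-\frac1C\right)$ |
| Fresh | $C>T+1$ | $\frac T{T+1}\left(1-\frac1C\right)$ | $(T+1,C-1)$ | $\frac{T+1}T\left(1-\frac1C\right)$ |
| Stationary | $C>2T$ | $\frac12\left(1-\frac TC\right)$ | $(2T,C-T)$ | $2\left(1-\frac TC\right)$ |

In the first row, $\gamma^2>(T+1)^2/[T(T+2)]>1$. In the other rows, $\gamma^2>1$ is equivalent to the violation. Since $F(B)>0$, the original split is not optimal.

**Long runs.** The function $F$ is nonnegative, nondecreasing and at most $B\,\mathbb E\max_a\langle a,X_1\rangle$. Lemma 6 gives $F(B)\ge\lfloor B/B_0\rfloor F(B_0)$ for $B\ge B_0\ge1$. Hence $F(B)/B$ converges to $R=\sup_BF(B)/B\in(0,\infty)$.

For an optimal split, (3) gives

$$(1-\sqrt\lambda)\mu T+\sqrt\lambda F(B)\le W^*(T,\lambda C)\le R(T+\lambda C).$$

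Divide by $B$ and pass to a sequence $B\to\infty$ along which $C/B\to s$. Rearranging yields

$$Rs(1-\lambda)\le(1-\sqrt\lambda)\,[R-\mu(1-s)] .$$

Divide by $1-\sqrt\lambda$ and let $\lambda\uparrow1$. Then $2Rs\le R-\mu(1-s)$, which is part 4. □

## B Proofs for General Score Distributions

Subtracting $\mu$ from every score lowers progress by $\mu T$. We therefore take $\mu=0$ in Sections B.1–B.3.

### B.1 Stopped Measurements of One Prompt

Let $Y_u$ be a unit-variance Brownian motion with drift $\theta$. Let $\mathcal F_u$ contain its path up to $u$ and auxiliary randomness independent of $(\theta,Y)$. Write $\mathbb P_x$ for the law when $\theta=x$, and $\mathbb P=\int\mathbb P_x\,Q(dx)$.

We use Wald's identities for a stopping time $\tau$ (Siegmund, 1985). On $\mathcal F_\tau\cap\{\tau<\infty\}$, the density of $\mathbb P_x$ with respect to $\mathbb P_0$ is

$$\Lambda_\tau(x)=\exp(xY_\tau-x^2\tau/2).$$

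If $\mathbb E_0\tau<\infty$, then $\mathbb E_0Y_\tau=0$ and $\mathbb E_0Y_\tau^2=\mathbb E_0\tau$.

**Lemma 7 (Sensitivity of a stopped decision).** *Suppose $v=\mathbb E_0\tau<\infty$ and $\mathbb P_x(\tau<\infty)=1$. For an $\mathcal F_\tau$-measurable $g\in[0,1]$, put $D=\mathbb E_0[gY_\tau]$. Then*

$$|\mathbb E_xg-\mathbb E_0g-xD|\le x^2v/2,\qquad D^2\le v\,\mathbb E_0g^2 .$$

*Proof.* Put $\Delta=\Lambda_\tau(x)-1-xY_\tau$. Wald's identities give $\mathbb E_0\Delta=0$, and $e^w\ge1+w$ gives $\Delta\ge-x^2\tau/2$. Hence $\mathbb E_0\Delta_+=\mathbb E_0\Delta_-\le x^2v/2$. This bounds $|\mathbb E_0[g\Delta]|$ and proves the first claim. The second is Cauchy–Schwarz. □

Lemma 7 measures cost at drift zero, where a plan may run much longer than it does under $Q$. An independent exponential clock removes this mismatch.

**Lemma 8 (Gain from one prompt).** *If $\mathbb E\tau<\infty$ and $f\in[0,1]$ is $\mathcal F_\tau$-measurable, then*

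$$\mathbb E[\theta f]\le\sigma^2\sqrt{\mathbb Ef^2\;\mathbb E\tau}+2m_3\,\mathbb E\tau .$$

*Proof.* Put $\kappa=\sigma^2/2$. Jensen's inequality and $\mathbb E\theta=0$ give

$$\int\Lambda_u(x)\,Q(dx)\ge e^{-\kappa u}. \tag{5}$$

Add to $\mathcal F_0$ an independent exponential time $\zeta$ of rate $\kappa$. The stopping time $\tau\wedge\zeta$ is finite under every $\mathbb P_x$. By (5),

$$v:=\mathbb E_0(\tau\wedge\zeta)=\int_0^\infty e^{-\kappa u}\,\mathbb P_0(\tau>u)\,du\le\int_0^\infty\mathbb P(\tau>u)\,du=\mathbb E\tau .$$

First take $g=f\mathbf 1\{\tau\le\zeta\}$. Again by (5), $\mathbb E_0g^2=\mathbb E_0[f^2e^{-\kappa\tau}]\le\mathbb Ef^2$. Apply Lemma 7 at $\tau\wedge\zeta$, multiply by $x$, and integrate against $Q$:

$$\mathbb E[\theta f;\tau\le\zeta]\le\sigma^2\sqrt{v\,\mathbb Ef^2}+m_3v/2 .$$

Next take $g=\mathbf 1\{\tau>\zeta\}$, for which $\mathbb E_0g=\kappa v$. Lemma 7 gives

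$$\mathbb P_x(\tau>\zeta)\le v\left(\kappa+|x|\sqrt\kappa+x^2/2\right).$$

Using $\mathbb E\theta_+\le\sigma/2$ and $\sigma^3\le m_3$,

$$\mathbb E[\theta f;\tau>\zeta]\le\mathbb E[\theta_+;\tau>\zeta]\le\left(\tfrac14+\tfrac1{\sqrt2}+\tfrac12\right)m_3v .$$

Add the two bounds, using $\frac54+\frac1{\sqrt2}<2$ and $v\le\mathbb E\tau$. □

### B.2 Upper Bound in Theorem 3

**Reduction to single prompts.** Give each prompt $i$ an independent Brownian path $Y^i$ with drift $\theta_i$. Realize a measurement of precision $p$ as the next unread increment of length $p$, divided by $p$. Let $\tau_i$ be the total precision spent on prompt $i$, and let $N_i\le\ell$ count the updates that use it.

Treat all other paths and the plan's private randomness as auxiliary. Given these and $Y^i$ on $[0,u]$, one can run the plan until it ends or requests more of $Y^i$. Thus $\tau_i$ is a stopping time and $N_i$ is $\mathcal F_{\tau_i}$-measurable. On nonterminating runs, set $\tau_i=\infty$ and $N_i=0$.

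Apply Lemma 8 with $f=N_i/\ell$ and sum over $i$. Since $\sum_i\mathbb E\tau_i\le kz$, Cauchy–Schwarz gives

$$kW=\sum_i\mathbb E[\theta_iN_i]\le\sigma^2\sqrt{kz\;\mathbb E\sum_iN_i^2}+2m_3\ell kz . \tag{6}$$

**Counting reuse.** It remains to show that $\sum_iN_i^2\le k\psi_L(T)$. We have $\sum_iN_i=kT$, which settles $L=\infty$.

For finite $L$, mark the updates $t$ with $(t-1)\bmod L\ge r$. There are $j(L-r)$ marked updates. Each prompt's lifetime contains at most $r$ unmarked updates, so $\sum_i(N_i-r)_+\le kj(L-r)$. For $0\le N\le L$ we have $N^2\le rN+L(N-r)_+$. Therefore

$$\sum_iN_i^2\le rkT+Lkj(L-r)=k(jL^2+r^2).$$

Substitution in (6) proves the upper bound for every $n$. □

### B.3 Lower Bound in Theorem 3

**Sequential screening.** Fix $0<\epsilon<b$. Observe a candidate until its path leaves $(-\epsilon,b-\epsilon)$. Accept it on an upper exit, and otherwise move to a new candidate. At drift $x$, the Brownian exit formulas give the acceptance probability and mean duration

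$$p_\epsilon(x)=\frac{1-e^{-2x\epsilon}}{1-e^{-2xb}},\qquad t_\epsilon(x)=\frac{bp_\epsilon(x)-\epsilon}{x},$$

extended continuously to $x=0$. Summing over candidates, the expected precision is $\mathbb Et_\epsilon(\theta)/\mathbb Ep_\epsilon(\theta)$. The mean accepted score is $\mathbb E[\theta p_\epsilon(\theta)]/\mathbb Ep_\epsilon(\theta)$.

The ratio $bp_\epsilon(x)/\epsilon$ is the average of $e^{-2xu}$ over $[0,\epsilon]$ divided by its average over $[0,b]$. As $\epsilon$ decreases from $b$ to $0$, it moves monotonically from $1$ to $\alpha(bx)$, where

$$\alpha(y)=\frac{2y}{1-e^{-2y}}=1+y+y\phi(y),\qquad \phi(y)=\coth y-\frac1y .$$

Here $0\le\phi(y)/y\le1/3$ and $|\phi|\le1$, so $|bp_\epsilon(x)/\epsilon-1|\le2b|x|$. For any drift law with a finite mean, dominated convergence gives the limiting precision and mean accepted drift

$$c_b=\frac{b^2\,[1+\mathbb E\phi(b\theta)]}{\mathbb E\alpha(b\theta)},\qquad g_b=\frac{\mathbb E[\theta\,\alpha(b\theta)]}{\mathbb E\alpha(b\theta)} . \tag{7}$$

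**Finite measurements and pools.** For fixed $\epsilon$, inspect paths only at multiples of $\eta\le1$. As $\eta\to0$, exit times and exit sides converge almost surely, because Brownian motion immediately crosses a level that it hits.

An increment over a time of at least one has absolute value below $b$ with probability at most $\Pr(|\mathcal N(0,1)|<b)<1$. Exit times therefore have geometric tails, uniformly in $x$ and $\eta$, and the expectations converge. Finally, stop after finitely many rejections and take an unscored candidate. The effect of this truncation vanishes as $n\to\infty$.

Thus $(c_b,g_b)$ is a limit of pairs attained by plans. Randomizing between screening and an unscored prompt gives

$$V(c)\ge g_b\min(1,c/c_b). \tag{8}$$

**One selection.** Since $\mathbb E\theta=0$,

$$1\le\mathbb E\alpha(b\theta)\le1+\sigma^2b^2/3,\qquad \mathbb E[\theta\alpha(b\theta)]=\sigma^2b+b\,\mathbb E[\theta^2\phi(b\theta)] . \tag{9}$$

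For $c>0$, take $b=\sqrt c$ and $\delta=m_3b/\sigma^2\ge\sigma b$. If $\delta<1$, then (7) and (9) give

$$c_b\le c\,(1+\delta/3),\qquad g_b\ge\sigma^2b\,\frac{1-\delta/3}{1+\delta/3}.$$

By (8),

$$V(c)\ge\sigma^2b(1-\delta/3)^3\ge\sigma^2b(1-\delta)=\sigma^2\sqrt c-m_3c .$$

If $\delta\ge1$ or $c=0$, the final bound follows from $V\ge0$.

**Many updates.** Divide the updates into $j$ blocks of length $L$ and a final block of length $r$. If $L=\infty$, use one block. At the start of a block of length $l$, divide the newest cohort into $k$ equal parts, discarding any remainder. Select one prompt from each part at expected precision $c_l=zl^2/\psi_L(T)$, and train on these prompts throughout the block.

Total expected precision is at most $kz$. As $n\to\infty$, attainable progress is at least

$$\sum_{\text{blocks}}l\left(\sigma^2\sqrt{c_l}-m_3c_l\right)\ge\sigma^2\sqrt{z\,\psi_L(T)}-m_3\ell z .\qquad\square$$

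### B.4 Noisy Scoring and Extremal Splits

**Ceilings.** Put $M(T,C)=\mu T+\sigma^2\sqrt{z\psi_L(T)}$ and $\delta=m_3\sqrt{\nu B/k}/\sigma^2$. Since $\ell^2\le\psi_L(T)$, Theorem 3 gives

$$(1-\delta)M\le W^*_\infty\le(1+2\delta)M\qquad\text{for }C\le B .$$

Also $M(T,\lambda C)\ge\sqrt\lambda M(T,C)$. For $\delta<1$, each comparison in the table of Appendix A.2 therefore holds for $W^*_\infty$ with $\gamma$ replaced by $\gamma(1-\delta)/(1+2\delta)$.

There are finitely many violating splits, each with $\gamma>1$ and $M>0$. For small $\nu$, all are strictly beaten. These strict inequalities persist for large finite $n$.

**Sharpness.** Let $\mu=0$. By the same two-sided bound, a unique maximizer of $(B-T)\psi_L(T)$ is the unique optimal split for small $\nu$ and large $n$. The first two rows of Corollary 4 maximize $(3m-T)T^2$ and $(2m-T)T$, at $T=2m$ and $T=m$ respectively.

In the third row, the objective equals $(3m-1-T)T^2$ for $T\le m$ and is strictly increasing there. For $T\ge m$, write it as $(3m-T)\psi_m(T)-\psi_m(T)$. For $0\le r<m$,

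$$(3m-T)\psi_m(T)=\begin{cases}2m^3-r(m-r)^2,&T=m+r,\\ 2m^3-r(2m^2-mr+r^2),&T=2m+r.\end{cases}$$

This is at most $2m^3$, with equality at $T=m$. Since $\psi_m$ is strictly increasing, $T=m$ is the unique maximizer. This proves Corollary 4. □

### B.5 Skewed and Rare Scores

**Positive skew.** We have $\phi(y)/y\to1/3$ as $y\to0$. Dominated convergence gives $\mathbb E\phi(b\theta)=o(b)$ and $\mathbb E[\theta^2\phi(b\theta)]=b\,\mathbb E\theta^3/3+o(b)$. Equations (7)–(9), with $b=\sqrt c$, give the expansion in Proposition 5(a).

If $\mathbb E\theta^3>0$, then $V(c)>\sigma^2\sqrt c$ for some $c$. Theorem 3 gives $V(\lambda c)/\sqrt\lambda\to\sigma^2\sqrt c$ as $\lambda\to0$. Hence (3) fails for a small $\lambda$ and all large $n$.

**Rare useful prompts.** Take $L=k=1$, and let scores equal $1$ with probability $p$ and $0$ otherwise. Let $f_i$ indicate that prompt $i$ is selected. Then $\mathbb E_0f_i\le\mathbb Ef_i/(1-p)$ and $\mathbb E_0\tau_i\le\mathbb E\tau_i/(1-p)$. Apply Lemma 7 at $x=1$ and sum over prompts. Every split with $C\le sB$ satisfies

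$$W^*(T,C)\le\frac p{1-p}\left(T+\sqrt{T\nu C}+\frac{\nu C}2\right)\le\frac{pB}{1-p}\left(1+\sqrt\nu+\frac{\nu s}2\right). \tag{10}$$

Since $s<1$, we can choose $\nu>1$ with $\nu^2/(1+2\nu)>1+\sqrt\nu+\nu s/2$. Apply sequential screening to $Y_u-u/2$, whose drifts are $\pm1/2$, with $e^b=\nu^2$.

Put $\alpha_-=\alpha(-b/2)=b/(e^b-1)$, so that $\alpha(b/2)=e^b\alpha_-$. By (7), as $p\to0$ the mean accepted score is $(1+o(1))p\nu^2$. The expected precision tends to $2b(1-\alpha_-)/\alpha_-<2\nu^2$.

For small $p$, an update and its scoring therefore cost at most $1+2\nu$. Taking $p$ small, then $n$ large, and then $B$ large, repetition attains progress arbitrarily close, in ratio, to $pB\nu^2/(1+2\nu)$. This exceeds (10) and proves Proposition 5(b). □
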